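\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\post}{\hat\rho_\lambda}
\DeclareMathOperator{\sign}{sign}

\title{Exact misclassification rates for PAC-Bayesian sparse deep learning in the noiseless high-dimensional setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known misclassification bounds for the hinge-loss Gibbs posterior with a spike-and-slab network prior grow linearly with the number $S$ of active coefficients. We determine how far they can be improved when the labels are noiseless and the width $D$ is proportional to the input dimension $d$. Let the labels be produced, with unit margin, by a ReLU network of depth $L$ with at most $s$ nonzero coefficients. Assume that $s$ lies between a large multiple of $L$ and $\min(S/20,d^\alpha)$ for a fixed $\alpha<1$, and that the prior activates at most half of all coefficients. We prove that the worst-case error of the posterior is, up to constant factors,
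\[
\min\Big\{1,\ \frac{s}{\min(\lambda,n)}\Big(\frac{S}{LD}+L\log\frac sL+\log d\Big)\Big\}.
\]
This holds for every inverse temperature $\lambda\le n$, and for every $\lambda>0$ if $n\le d^\alpha$. The minimax rate is the same expression with $\lambda=n$ and without the term $S/(LD)$. Thus $S$ matters only through the mean fan-in $S/(LD)$ of the prior, and the fan-in multiplies the size of the true network. The main step is an upper bound on the prior mass of all accurate networks, valid for any depth and any activation function.
\end{abstract}

\section{Introduction}

Deep network classifiers are known to attain optimal or nearly optimal rates in many statistical models \citep{hu2020,wang2022,zhang2025}. Sparsity is a standard way to control their complexity. Its Bayesian form is the spike-and-slab prior, which activates $S$ randomly placed coefficients in a network of depth $L$ and width $D$ \citep{polson2018,cherief2020}. For classification, \citet{mai2024} combined this prior with the hinge loss and proved PAC-Bayesian bounds for the resulting Gibbs posterior. With $n$ noiseless observations, the bound in Corollary 4 of that paper is of order
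\begin{equation}\label{eq:old}
\frac{S\,(L\log D+\log n)}{n}.
\end{equation}
It charges for every active coefficient of the prior, however simple the true classifier is. The usual remedy for such bounds is to select $S$ from the data or to give it a prior \citep{polson2018,bai2019,mai2024,lee2025}. Another is to use rescaled heavy-tailed weights \citep{castillo2024,agapiou2026}.

A different line of work suggests that an oversized prior may cost much less than \eqref{eq:old} indicates. For fully connected networks with quantized weights, \citet{buzaglo2024} bound the sample complexity of posterior sampling by, roughly, the number of neurons of the true network (the teacher) times the width of the fitted one. \citet{madhow2026} obtain bounds of this type for deep networks with continuous weights, treating the input dimension as a constant. Both results are upper bounds, obtained by planting one copy of the teacher in the large network. To show that such a product is necessary, one must control all the other ways in which a deep network might classify well. For rotation-invariant procedures, symmetry yields lower bounds in terms of the input dimension \citep{ng2004}. The spike-and-slab prior has no such symmetry, and we know of no earlier lower bound of product form for it.

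We find the exact order of the worst-case error of the procedure of \citet{mai2024}, for noiseless labels and $D\asymp d$. Let the teacher have at most $s$ nonzero coefficients and unit margin, with $C_0L\le s\le\min(S/20,d^\alpha)$, and let the prior activate at most half of the coefficients. At the temperature used in that paper, \eqref{eq:old} can be replaced by
\begin{equation}\label{eq:new}
\frac sn\Big(\frac{S}{LD}+L\log\frac sL+\log d\Big).
\end{equation}
As long as \eqref{eq:new} is below one, it cannot be improved by more than a constant factor (Theorem \ref{thm:exact}). If $n\le d^\alpha$, no other temperature improves it either. The last two terms form the minimax rate (Theorem \ref{thm:minimax}), and the first is the price of the oversized prior. In particular, the high-dimensional architecture of \citet{mai2024}, for which \eqref{eq:old} exceeds one, is minimax optimal for all these $s$ at once.

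The upper bound and the minimax rate adapt known ideas, which we credit where they are used. The main contribution is the lower bound for the first term of \eqref{eq:new}. It follows from Theorem \ref{thm:mass}, which gives a simple problem on which all accurate networks together have very small prior mass. Its proof uses a dimension-free comparison between a compactly supported product measure and a low-rank Gaussian measure (Lemma \ref{lem:gauss}).

Section \ref{sec:method} describes the model and the procedure, Section \ref{sec:main} states the results, and Section \ref{sec:proof} proves them.

\subsubsection*{Notations}
We write $[k]=\{1,\dots,k\}$ and $(t)_+=\max(t,0)$, and we set $\sign(0)=1$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, $\|\cdot\|_0$ counts nonzero entries, and $e_i$ is a standard basis vector. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $\asymp$ depend only on the parameters $C_B,C_D,\alpha$ introduced below.

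\section{Problem and method}\label{sec:method}

\subsection{Problem statement}

We observe independent pairs $(x_1,Y_1),\dots,(x_n,Y_n)$ with law $P$ on $[-1,1]^d\times\{-1,1\}$. The misclassification error of a real function $f$ is $R_P(f)=P(Y\ne\sign f(x))$. For a network $f_\theta$ we write $R_P(\theta)$, and we omit $P$ when it is clear.

\subsection{Deep neural networks}

Fix a depth $L\ge3$, a width $D\ge d$ and a bound $C_B\ge2$. A network is given by
\[
x^{(0)}=x,\qquad x^{(\ell)}=\sigma(A_\ell x^{(\ell-1)}+b_\ell)\in\RR^D\quad(1\le\ell<L),\qquad f_\theta(x)=A_Lx^{(L-1)}+b_L\in\RR .
\]
The activation is $\sigma(t)=(t)_+$, except in Theorem \ref{thm:mass}. The vector $\theta\in\Theta=[-C_B,C_B]^T$ lists all weights and biases, and
\[
\tfrac13LD(D+1)\le T=D(d+1)+(L-2)D(D+1)+D+1\le LD(D+1).
\]
The \emph{incoming coefficients} of a hidden or output neuron are its row of $A_\ell$ and its bias.

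Let $\mathcal P_s$ be the set of laws $P$ for which some $\theta^*\in\Theta$ satisfies
\[
\|\theta^*\|_0\le s\qquad\text{and}\qquad Yf_{\theta^*}(x)\ge1\quad P\text{-almost surely}.
\]
We call $\theta^*$ a teacher. This is the noiseless model of \citet{mai2024}. Indeed, Assumption 2 there bounds the empirical hinge risk of $\theta^*$ by a multiple of its empirical misclassification error, which forces unit margin when there is no noise.

\subsection{The Gibbs posterior and its prior}

The spike-and-slab prior $\Pi$ chooses a uniformly random set of $S$ coordinates among $T$. It gives them independent uniform values in $[-C_B,C_B]$ and sets the others to zero. For $\lambda>0$, the Gibbs posterior is
\[
\post(d\theta)=Z^{-1}e^{-\lambda r_n^h(\theta)}\,\Pi(d\theta),\qquad r_n^h(\theta)=\frac1n\sum_{i=1}^n\big(1-Y_if_\theta(x_i)\big)_+,
\]
where $Z=\int e^{-\lambda r_n^h}d\Pi$. Put
\[
p=\frac ST,\qquad \kappa=p(D+1),\qquad H_s=L\log\Big(2+\frac sL\Big)+\log D .
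\]
The \emph{fan-in} $\kappa$ is the mean number of active incoming coefficients of a neuron beyond the first layer. It satisfies $S/(LD)\le\kappa\le3S/(LD)$.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

Fix $C_D\ge1$ and $\alpha\in(0,1)$. Below, $C_0$ is a sufficiently large constant depending only on $C_B,C_D,\alpha$.

\begin{assume}\label{as:arch}
We have $d\le D\le C_Dd$ and $C_0L\le s\le d^\alpha$.
\end{assume}

\begin{assume}\label{as:prior}
We have $20s\le S\le T/2$.
\end{assume}

A nonconstant network has at least $L$ nonzero coefficients, so the lower bound on $s$ is mild. Under Assumption \ref{as:arch}, $H_s\asymp L\log(s/L)+\log d$. Assumption \ref{as:prior} lets the prior range from a constant multiple of the teacher's size to half of the full network.

\subsection{General results}

We begin with an oracle inequality. It holds for every $P$ and every $D\ge d$.

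\begin{theorem}\label{thm:upper}
Let $S\le T/2$, $\lambda>0$ and $\epsilon\in(0,1)$, and put $n_\lambda=n(1-e^{-\lambda/n})$. With probability at least $1-\epsilon$, for all integers $1\le s\le\min(S,D)/20$ and all $\theta\in\Theta$ with $\|\theta\|_0\le s$,
\[
\int R\,d\post\le\frac{2\lambda r_n^h(\theta)+Cs(\kappa+H_s)+\log(1/\epsilon)}{n_\lambda}.
\]
If $P\in\mathcal P_s$ for such an $s$, then $\E\int R\,d\post\le Cs(\kappa+H_s)/n_\lambda$. The constant $C$ depends only on $C_B$.
\end{theorem}

Our main theorem says that every term of the last bound is needed.

\begin{theorem}\label{thm:exact}
Let Assumptions \ref{as:arch} and \ref{as:prior} hold, and let $\lambda>0$. If $\lambda\le n$ or $n\le d^\alpha$, then
\[
\sup_{P\in\mathcal P_s}\E\int R\,d\post\ \asymp\ \min\Big\{1,\ \frac{s}{\min(\lambda,n)}\Big(\frac{S}{LD}+L\log\frac sL+\log d\Big)\Big\}.
\]
\end{theorem}

The next result identifies the part of this error that no method can avoid.

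\begin{theorem}\label{thm:minimax}
Under Assumption \ref{as:arch}, for all $n\ge1$,
\[
\inf_{\hat f}\sup_{P\in\mathcal P_s}\E R(\hat f)\ \asymp\ \min\Big\{1,\ \frac sn\Big(L\log\frac sL+\log d\Big)\Big\},
\]
where the infimum is over all classifiers built from the data, possibly randomized.
\end{theorem}

The remaining term $S/(LD)$ comes from the following problem.

\begin{example}\label{ex:hard}
Let $1\le u\le d/8$ be an integer, $d_1=\lceil d/2\rceil$ and $d_2=d-2u-d_1\ge d/8$. Take four independent variables: $z$ uniform on $[-1,1]^u$, $I$ uniform on $[u]$, $\xi$ uniform on $\{-1,1\}^{d_1}$, and $\zeta$ with an arbitrary law on $[-1,1]^{d_2}$. Let $\mu$ be the law of
\[
x=(z,e_I,\xi,\zeta),\qquad Y=\sign(z_I),
\]
where $e_I\in\RR^u$. The task is to report the sign of a designated coordinate. The features $\xi$ and $\zeta$ are irrelevant.
\end{example}

\begin{theorem}\label{thm:mass}
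Let $d\le D\le C_Dd$. There are constants $\eta\in(0,1/4]$, $c>0$ and $\kappa_0$, depending only on $C_D$, with the following property. For every Borel activation function, every $L\ge3$, every $S\le T$ with $\kappa\ge\kappa_0$, and every $\mu$ as in Example \ref{ex:hard},
\[
\Pi\{\theta:R_\mu(\theta)\le\eta\}\le6(T+1)\,e^{-cu\kappa}.
\]
\end{theorem}

A ReLU network with $O(u+L)$ coefficients has error zero under $\mu$; see \eqref{eq:teacher} below. Under the prior, each of its neurons also receives about $\kappa$ unwanted inputs. Removing them costs a factor $e^{-O(\kappa)}$ per neuron in prior mass. Theorem \ref{thm:mass} shows that averaging, cancellation and denoising in later layers cannot reduce the order $u\kappa$ of this cost, once it dominates $\log T$.

\begin{remark}
Theorem \ref{thm:mass} includes the uniform prior on fully connected networks, for which $S=T$ and $\kappa=D+1$. For this prior and $D\asymp d$, the product of the teacher's neuron count and the fitted width cannot be replaced by their sum in prior mass estimates. This is so even though the teacher has only $O(u+L)$ nonzero coefficients.
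\end{remark}

\subsection{Rates in specific settings}

Comparing Theorems \ref{thm:exact} and \ref{thm:minimax} gives the exact range of sparsity levels that are optimal.

\begin{corollary}\label{cor:iff}
Take $\lambda=2n/5$, as in \citet{mai2024}. Consider a sequence of problems satisfying Assumptions \ref{as:arch} and \ref{as:prior}, along which the minimax error tends to zero. The Gibbs posterior is minimax optimal over $\mathcal P_s$ up to a constant factor if and only if
\[
S=O\big(LD\,(L\log(s/L)+\log d)\big).
\]
\end{corollary}

\begin{example}[A prior of the right size]
Let $S=20s$ under Assumption \ref{as:arch}. Then $\kappa\le1$. In \eqref{eq:old}, the term $\log n$ can be removed and $L\log D$ can be reduced to $L\log(S/L)+\log d$. No estimator has a better rate over $\mathcal P_s$.
\end{example}

\begin{example}[More active coefficients than observations]
Example 2 of \citet{mai2024} takes $d>n$, $L\asymp\log n$, $D\asymp d$ and $S\asymp n^{d/(2\beta+d)}\log n$. For fixed $\beta>0$, $S$ is of order $n\log n$, so \eqref{eq:old} diverges. However, $\kappa=O(1)$. For large $n$, the procedure with $\lambda=2n/5$ therefore attains the minimax rate over $\mathcal P_s$ simultaneously for all $C_0L\le s\le\min(S/20,d^\alpha)$. It needs no model selection and loses no logarithmic factor.
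\end{example}

\begin{example}[A prior with large fan-in]
Let $L=3$, $D=d$, $s=\lceil3C_0\rceil$, $S=\lceil d^{1+\alpha}\rceil$ and $n=\lfloor d^\alpha\rfloor$, with $d\to\infty$. The prior activates a vanishing fraction of the coefficients, and the minimax error is of order $(\log d)/n$. Yet the worst-case error of $\post$ is bounded below by a positive constant, uniformly in $\lambda>0$.
\end{example}

\begin{remark}
Theorem \ref{thm:exact} concerns the error of a draw from the posterior at a deterministic temperature, which is the quantity bounded by \citet{mai2024}. It does not determine the error of the posterior majority vote, and it does not cover $D\gg d$.
\end{remark}

\section{Proof}\label{sec:proof}

The lemmas used below are collected at the end of this section.

\subsection*{Proof for the upper bound}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
\emph{Step 1: reduction to $Z$.} This is a standard PAC-Bayesian step \citep{catoni2007}. The hinge loss dominates the misclassification loss, so for fixed $\theta$,
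\[
\E e^{-\lambda r_n^h(\theta)}\le\big(1-R(\theta)(1-e^{-\lambda/n})\big)^n\le e^{-n_\lambda R(\theta)}.
\]
By Fubini's theorem, $\E[Z\int e^{n_\lambda R}d\post]\le1$. Jensen's inequality gives
\[
\E\exp\Big(n_\lambda\int R\,d\post+\log Z\Big)\le1 .
\]
Hence $n_\lambda\int R\,d\post\le-\log Z+\log(1/\epsilon)$ with probability at least $1-\epsilon$, and $n_\lambda\E\int R\,d\post\le\E[-\log Z]$. Both claims follow once we show, for every sample and all $s,\theta$ as in the statement, that
\begin{equation}\label{eq:Z}
-\log Z\le2\lambda r_n^h(\theta)+Cs(\kappa+H_s).
\end{equation}

\emph{Step 2: doubling the margin.} At most $s$ neurons of layer $L-1$ have a nonzero incoming or outgoing coefficient in $\theta$. Copy each of them, with these coefficients, to an unused neuron of the same layer. Give one more unused neuron the bias $1$ and the outgoing weight $b_L$. This is possible because $2s+1\le D$. The resulting $\theta^\circ\in\Theta$ satisfies $f_{\theta^\circ}=2f_\theta$ and $\|\theta^\circ\|_0\le2s+2\le4s$.

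\emph{Step 3: planting $\theta^\circ$.} We follow the idea of \citet{buzaglo2024}. Let $U$ consist of the output neuron and the hidden neurons with a nonzero outgoing weight in $\theta^\circ$. Then $|U|\le5s\le LD/12$. Let $\mathcal A$ be the set of incoming coefficients of $U$ that are nonzero in $\theta^\circ$, and let $a_\ell$ of them lie in layer $\ell$. Put
\[
\Gamma_\ell=\prod_{k\le\ell}C_B(1+a_k),\qquad \tau^{-1}=L\,\big(C_B(1+4s/L)\big)^L .
\]
The arithmetic-geometric mean inequality gives $L\tau\Gamma_L\le1$.

Let $\mathcal E$ be the set of $\theta'\in\Theta$ that are within $\tau$ of $\theta^\circ$ on each coordinate of $\mathcal A$ and vanish on the other incoming coefficients of $U$. Under $\theta^\circ$ and under any $\theta'\in\mathcal E$, the neurons of $U$ read only inputs and neurons of $U$. By induction, those in layer $\ell$ have absolute value at most $\Gamma_\ell$ on $[-1,1]^d$. The largest difference $\delta_\ell$ between their values under $\theta'$ and under $\theta^\circ$ satisfies
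\[
\delta_0=0,\qquad \delta_\ell\le C_Ba_\ell\delta_{\ell-1}+\tau a_\ell\Gamma_{\ell-1},
\]
so $\delta_\ell\le\ell\tau\Gamma_\ell$. Thus $|f_{\theta'}-2f_\theta|\le1$, which implies $r_n^h(\theta')\le2r_n^h(\theta)$. By Lemma \ref{lem:isolate} and $p\ge1/T$,
\[
-\log\Pi(\mathcal E)\le20s\kappa+4s\log(2eC_BT/\tau)\le Cs(\kappa+H_s).
\]
Since $Z\ge\Pi(\mathcal E)e^{-2\lambda r_n^h(\theta)}$, this proves \eqref{eq:Z}.
\end{proof}

\subsection*{Proof for the prior mass bound}

We test the network at $m\asymp\kappa$ values of the irrelevant features. A small change in the weights attached to $\xi$ then acts as $m$ independent translations of $z$, one for each test. Whatever the later layers compute, they are unlikely to be accurate after each translation.

\begin{proof}[\bf Proof of Theorem \ref{thm:mass}]
\emph{Step 1: independent coordinates with a smooth component.} Let $\bar\Pi$ be the law under which the coordinates of $\theta$ are independent, each zero with probability $1-p$ and uniform on $[-C_B,C_B]$ otherwise. Conditioning $\bar\Pi$ on $\|\theta\|_0=S$ gives $\Pi$. As $S$ is a mode of the binomial law with parameters $(T,p)$, we have $\Pi\le(T+1)\bar\Pi$.

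Write $C_BW$ and $C_BV$ for the blocks of $A_1$ acting on $z$ and on $\xi$. The network depends on $(z,\xi,W,V)$ only through $Wz+V\xi$. Let
\begin{equation}\label{eq:phi}
\phi(t)=\tfrac{15}{16}(1-t^2)^2,\qquad -1<t<1 .
\end{equation}
Both $\phi$ and $1-\phi$ are probability densities on $(-1,1)$, and their average is uniform. We use the splitting device of \citet{nummelin1978} to generate each entry of $V$. With probability $p/2$ the entry is marked \emph{smooth} and drawn from $\phi$. With probability $p/2$ it is drawn from $1-\phi$. Otherwise it is zero. Let $J_h\subset[d_1]$ be the set of smooth positions in row $h$. Its mean size is $\bar\kappa=pd_1/2\ge\kappa/(8C_D)$.

\emph{Step 2: reduction to $m$ tests.} Let $c_0$ be the constant of Lemma \ref{lem:sv}, and put $c_1=c_0/(80C_D)$ and $m=\lfloor c_1\kappa/2\rfloor$. We take $\kappa_0$ large enough that $m\ge1$ and that the inequalities below hold.

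Let $\omega_j=(\xi_j,\zeta_j)$, $j\in[m]$, be independent copies of $(\xi,\zeta)$. Let $\Xi$ be the $m\times d_1$ matrix with rows $\xi_j$, and $\Xi_J$ its submatrix with columns in $J$. Call $J$ \emph{regular} if $\Xi_J\Xi_J^\top\succeq(\bar\kappa/8)\,\mathrm{Id}$. Chernoff's bound gives $\PP(|J_h|<\bar\kappa/2)\le e^{-\bar\kappa/8}$. Since $m\le c_0\bar\kappa/2$, Lemma \ref{lem:sv} yields
\[
\PP(J_h\text{ is not regular})\le e^{-\bar\kappa/8}+2e^{-c_0\bar\kappa/2}\le3e^{-5c_1\kappa}\le e^{-4c_1\kappa}.
\]
Call $\Xi$ \emph{typical} if $\PP(J_h\text{ is not regular}\mid\Xi)\le e^{-2c_1\kappa}$. This condition does not depend on $h$. By Markov's inequality, it fails with probability at most $e^{-2c_1\kappa}\le2^{-m-1}$.

Let $R(\theta\mid\omega)$ be the error under $\mu$ given $(\xi,\zeta)=\omega$, and let
\[
\mathcal G=\{\theta: R(\theta\mid\omega_j)\le2\eta\text{ for all }j\in[m]\}.
\]
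If $R_\mu(\theta)\le\eta$, then Markov's inequality shows that $\theta\in\mathcal G$ with probability at least $2^{-m}$. So with probability at least $2^{-m-1}$, both $\theta\in\mathcal G$ and $\Xi$ is typical. By Fubini's theorem,
\begin{equation}\label{eq:tests}
\bar\Pi(R_\mu\le\eta)\le2^{m+1}\sup\bar\Pi(\mathcal G),
\end{equation}
where the supremum is over $\omega_1,\dots,\omega_m$ with $\Xi$ typical. We fix such values from now on.

\emph{Step 3: two exceptional events.} The variable $\|W\|_0$ is binomial with mean at most $u\kappa$, and $\|W\|^2\le\|W\|_0$. Therefore
\[
\PP(\|W\|^2>3u\kappa)\le e^{(e-1)u\kappa-3u\kappa}\le e^{-um}.
\]
Call row $h$ \emph{bad} if $W_h\ne0$ and $J_h$ is not regular. The rows are bad independently, each with probability at most $upe^{-2c_1\kappa}$. With $k=\lceil u/2\rceil$, the probability that at least $u/2$ rows are bad is at most
\[
\binom Dk\big(upe^{-2c_1\kappa}\big)^k\le\big(2e\kappa e^{-2c_1\kappa}\big)^k\le e^{-c_1\kappa u/2}\le e^{-um}.
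\]

\emph{Step 4: translating $z$ by changing $V$.} Condition on all the marks and on all coordinates of $\theta$ other than the smooth entries of $V$. This determines whether the events of Step 3 occur; suppose that neither does. The smooth entries form a vector $w\in\RR^N$ whose coordinates are independent with density $\phi$. The formula for $f_\theta(x)$ makes sense for all real parameters and inputs. We can thus let $G\subset\RR^N$ be the set of all real values of $w$ for which the $m$ inequalities defining $\mathcal G$ hold.

The subspace $K=\{a\in\RR^u:W_h\cdot a=0\text{ for all bad }h\}$ has dimension at least $u/2$. Let $a_1,\dots,a_m$ be independent standard Gaussian vectors in $K$. Define a $D\times d_1$ matrix $\Delta$ as follows. If $J_h$ is regular, row $h$ is supported on $J_h$, where it equals
\[
\Xi_{J_h}^\top\big(\Xi_{J_h}\Xi_{J_h}^\top\big)^{-1}(W_h\cdot a_j)_{j\in[m]} .
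\]
All other rows are zero. If $J_h$ is not regular, then $W_h=0$ or $h$ is bad, and in both cases $W_h\cdot a_j=0$. Consequently $\Delta\xi_j=Wa_j$, and for every matrix $V'$ and every $z$,
\begin{equation}\label{eq:shear}
Wz+(V'+\Delta)\xi_j=W(z+a_j)+V'\xi_j,\qquad j\in[m].
\end{equation}
The matrix $\Delta$ is supported on the smooth positions, so it is a centered Gaussian vector in $\RR^N$. Its covariance has rank at most $um$, and regularity gives
\[
\E\|\Delta\|^2\le\frac8{\bar\kappa}\,m\|W\|^2\le192\,C_D\,um .
\]

Fix $y\in\RR^N$, and let $\theta(y)$ be the parameter whose smooth entries are $y$. Put $g_j(v,i)=\sign f_{\theta(y)}(v,e_i,\omega_j)$ for $v\in\RR^u$ and $i\in[u]$. By \eqref{eq:shear},
\[
R(\theta(y+\Delta)\mid\omega_j)=\PP_{z,I}\big(g_j(z+a_j,I)\ne\sign z_I\big).
\]
The $a_j$ are independent, so Lemma \ref{lem:shift} gives $\PP(y+\Delta\in G)\le(C_*(2\eta)^{1/4})^{um}$. This holds for every $y$. By Lemma \ref{lem:gauss},
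\[
\PP(w\in G)\le\Big(5\sqrt{1+768C_D}\;C_*(2\eta)^{1/4}\Big)^{um}\le e^{-um},
\]
provided that $\eta$ is small enough in terms of $C_D$.

Together with Step 3, this shows that $\bar\Pi(\mathcal G)\le3e^{-um}$. By \eqref{eq:tests} and Step 1,
\[
\Pi(R_\mu\le\eta)\le6(T+1)2^me^{-um}\le6(T+1)(2/e)^{um}.
\]
The theorem follows because $m\ge c_1\kappa/4$.
\end{proof}

\subsection*{Proof for the exact rates}

Under Assumption \ref{as:arch}, $d\ge s\ge C_0L$. We may therefore take $d$ and $s/L$ larger than any given constant. In particular $20s\le d$. Also $\log T\le C\log d$. The constant $C_0$ is chosen last, and no other constant depends on it.

For a law $\nu$ and $t\in[0,1]$, write
\[
P_{t,\nu}=(1-t)\,\delta_{(0,-1)}+t\nu .
\]
Call $\nu$ \emph{admissible} if it has a teacher with at most $s$ nonzero coefficients that satisfies $f_{\theta^*}(0)\le-1$. In that case $P_{t,\nu}\in\mathcal P_s$.

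\begin{proof}[\bf Proof of Theorem \ref{thm:minimax}]
For the upper bound, apply Theorem \ref{thm:upper} with $\lambda=n$ and $S=20s\le D\le T/2$, for which $\kappa\le1$.

The lower bound is the classical argument of \citet{ehrenfeucht1989}. Let $\mathcal X$ be the set of Lemma \ref{lem:shatter}. Give its points independent fair labels, and let $\nu$ be uniform on the labelled points. Then $\nu$ is admissible. Put $t=\min(1,|\mathcal X|/(2n))$. Under $P_{t,\nu}$, each point of $\mathcal X$ is absent from the sample with probability $(1-t/|\mathcal X|)^n\ge1/2$. Its label is then independent of the data. The error of any classifier, averaged over the labels, is therefore at least $t/4\ge c\min(1,sH_s/n)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:exact}]
The upper bound follows from Theorem \ref{thm:upper}, since $n_\lambda\ge(1-e^{-1})\min(\lambda,n)$ and $R\le1$. We prove the lower bound. Let $\eta$ be as in Theorem \ref{thm:mass}.

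\emph{Step 1: a problem with small prior mass.} We show that there are a constant $c_2>0$ and an admissible $\nu$ such that
\begin{equation}\label{eq:M}
\Pi(R_\nu\le\eta/2)\le e^{-M},\qquad M=c_2s(\kappa+H_s).
\end{equation}

Suppose first that $\kappa\le H_s$. Draw $\nu$ at random as in the previous proof. For each $\theta$, Hoeffding's inequality gives $\PP(R_\nu(\theta)\le1/4)\le e^{-|\mathcal X|/8}$. Integrating over $\Pi$, we find a labelling for which $\Pi(R_\nu\le1/4)\le e^{-|\mathcal X|/8}$. Since $|\mathcal X|\ge csH_s$, this gives \eqref{eq:M}.

Suppose now that $\kappa>H_s$, so that $\kappa\ge\log d\ge\kappa_0$. Put $q=\lceil4/\eta\rceil$ and $u=\lfloor s/(4q+6)\rfloor$. Let $\nu$ be the law $\mu$ of Example \ref{ex:hard}, conditioned on $|z_I|\ge\eta/2$. Consider the network
\begin{equation}\label{eq:teacher}
f(z,v,\xi,\zeta)=q\sum_{i=1}^u\sigma(z_i+v_i-1)-1 .
\end{equation}
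Its first layer computes the $u$ summands, and its second layer holds $q$ copies of their sum. The next layer adds these copies, the result is passed through any remaining layers, and the output bias is $-1$. All nonzero coefficients are $\pm1$, and there are at most $(2q+3)u+L\le s$ of them. We have $f(0)=-1$, and $f=q(z_I)_+-1$ when $v=e_I$. Thus $\nu$ is admissible. Since $R_\mu\le R_\nu+\eta/2$, Theorem \ref{thm:mass} gives
\[
\Pi(R_\nu\le\eta/2)\le6(T+1)e^{-cu\kappa}.
\]
Here $\log(6(T+1))\le C\kappa$, while $u\ge s/(8q+12)$ is large. This gives \eqref{eq:M}, with the same $M$ for every law of $\zeta$.

\emph{Step 2: from the prior to the posterior.} We may assume $M\ge2$. Let the data have law $P_{t,\nu}$. If $Z\ge e^{-M/2}$, then
\[
\post(R_\nu\le\eta/2)\le e^{-M}/Z\le1/2 .
\]
Since $R\ge tR_\nu$, we obtain
\begin{equation}\label{eq:transfer}
\E\int R\,d\post\ge\frac{t\eta}4\,\PP\big(Z\ge e^{-M/2}\big).
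\end{equation}
Let $n'$ be the number of observations drawn from the component $\nu$. By Markov's inequality, $n'\le2tn$ with probability at least $1/2$.

\emph{Step 3: the case $\lambda\le n$.} Take $t=\min(1,M/(24\lambda))$. Consider the networks whose output neuron has no active weight and has a bias in $[-2,-1]$. By Lemma \ref{lem:isolate}, their prior mass is at least $e^{-4\kappa}/(2eC_BT)$. This is at least $e^{-M/4}$ because $s$ is large. When $n'\le2tn$, these networks satisfy
\[
\lambda r_n^h\le3\lambda n'/n\le6\lambda t\le M/4 ,
\]
so $Z\ge e^{-M/2}$. By \eqref{eq:transfer}, the expected error is at least $c\min(1,M/\lambda)$.

\emph{Step 4: the case $\lambda>n$ and $n\le d^\alpha$.} If $\kappa\le H_s$ or $n\le\log d$, the required bound follows from Theorem \ref{thm:minimax}. Assume that $\kappa>H_s$ and $n>\log d$. We choose the irrelevant features $\zeta$ so that memorizing the sample has larger prior mass than learning the teacher. For a small constant $c_3$ fixed below, put
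\[
N=\min(n,\lfloor c_3M\rfloor),\qquad t=\frac N{2n},\qquad b=\frac{1-\alpha}4\log d .
\]
For large $C_0$ we have $\log d\le N\le d^\alpha$, $1\le b\le N/2$, and
\[
2e^{3b}N(1+\log N)\le2d^{(3+\alpha)/4}(1+\log d)\le d/8\le d_2 .
\]
Use the second construction of Step 1, with the coordinates of $\zeta$ independent Bernoulli variables of mean $b/N$. Under $\nu$, the vector $\zeta$ is independent of the label.

Condition on which observations come from $\nu$ and on their labels, and suppose that $n'\le N$. By Lemma \ref{lem:cover}, with probability at least $1/2$ there are $k\le1+4N/b$ coordinates of $\zeta$ whose sum is at least one on every positive observation and is zero on every negative one. This includes the observations at the origin.

On this event, select one neuron in each layer. Let the first read these $k$ coordinates, and let each of the others read the preceding selected neuron. Require all these weights to lie in $[3/2,2]$ and the output bias to lie in $[-2,-3/2]$. Require all other incoming coefficients of the $L$ neurons to vanish. The output is then at most $-3/2$ on negative observations and at least $(3/2)^3-2>1$ on positive ones. Hence $r_n^h=0$.

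We have $k+L\le D+L\le LD\le S$, because $\kappa\ge3$. Lemma \ref{lem:isolate} therefore gives, for every $\lambda$,
\[
-\log Z\le4L\kappa+(k+L)\log(4eC_BT)\le C_1(L\kappa+N).
\]
The last inequality uses $\log T\le C\log d\le C\kappa$ and the bound on $k$. The constant $C_1$ does not depend on $c_3$. Choose $c_3=1/(4C_1)$, and then $C_0$ so large that $C_1L\kappa\le M/4$. Then $\PP(Z\ge e^{-M/2})\ge1/4$. By \eqref{eq:transfer}, the expected error is at least $\eta N/(32n)\ge c\min(1,M/n)$.
\end{proof}

\subsection*{Auxiliary lemmas}

We use the following two published results. The first sharpens a theorem of \citet{rudelson2015}, and is trivial when $k=N$.

\begin{lemma}[{\citealp[Theorem 1.1]{livshyts2016}}]\label{lem:lpp}
Let $X\in\RR^N$ have independent coordinates with densities bounded by $b$. Then the orthogonal projection of $X$ on any $k$-dimensional subspace has a density bounded by $(\sqrt2\,b)^k$.
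\end{lemma}

\begin{lemma}[{from \citealp[Theorem 4.6.1]{vershynin2018}}]\label{lem:sv}
There is an absolute constant $c_0\in(0,1/4]$ with the following property. If $\Xi$ is an $m\times N$ matrix of independent uniform signs and $m\le c_0N$, then $\Xi\Xi^\top\succeq(N/4)\,\mathrm{Id}$ with probability at least $1-2e^{-c_0N}$.
\end{lemma}

In the next lemma, the constant does not depend on the ambient dimension $N$.

\begin{lemma}\label{lem:gauss}
Let $w\in\RR^N$ have independent coordinates with the density $\phi$ of \eqref{eq:phi}. Let $k\ge1$ be an integer and $b\ge0$. Let $g$ be a centered Gaussian vector in $\RR^N$ with covariance of rank at most $k$ and with $\E\|g\|^2\le bk$. Then, for every Borel set $G\subset\RR^N$,
\[
\PP(w\in G)\le\big(5\sqrt{1+4b}\big)^k\sup_{y\in\RR^N}\PP(y+g\in G).
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance of $g$, let $E$ be its range, and let $r=\dim E$. If $r=0$, the supremum is one for nonempty $G$ and there is nothing to prove. Assume $r\ge1$. The function $\psi=-\log\phi$ satisfies
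\[
\psi''(t)=\frac{4(1+t^2)}{(1-t^2)^2}\ge4,\qquad\int_{-1}^1\phi\,\psi''=10 .
\]
The density of $w$ on $Q=(-1,1)^N$ is $\Phi=e^{-\Psi}$, where $\Psi(w)=\sum_i\psi(w_i)$. We extend $\Phi$ by zero outside $Q$.

\emph{Step 1: the maxima of $\Phi$ along translates of $E$.} We use a change of variables of Kac--Rice type. Let the columns of $U\in\RR^{N\times r}$ be an orthonormal basis of $E$. Let $O$ be the orthogonal projection of $Q$ on $E^\perp$; if $r=N$, this is a point with unit mass. Define
\[
F(w)=\big(w-UU^\top w,\ U^\top\nabla\Psi(w)\big)\in O\times\RR^r .
\]
For $y\in O$, the function $\Psi$ is strictly convex on the bounded set $Q\cap(y+E)$ and tends to infinity at its relative boundary. So for every $v\in\RR^r$, the function $\Psi(w)-v\cdot U^\top w$ has exactly one critical point on this set. Thus $F$ is a bijection from $Q$ to $O\times\RR^r$. By the Cauchy--Binet formula, its Jacobian is
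\[
J(w)=\det\big(U^\top\nabla^2\Psi(w)U\big)=\sum_{|B|=r}\det(U_B)^2\prod_{i\in B}\psi''(w_i)>0,
\]
where $U_B$ consists of the rows indexed by $B\subset[N]$, and $\sum_B\det(U_B)^2=1$. In particular, $F$ is a diffeomorphism.

Put $\mathcal M(v)=\int_O\Phi(F^{-1}(y,v))\,dy$. For $\epsilon>0$, changing variables gives
\[
\int_{\|v\|\le\epsilon}\mathcal M(v)\,dv=\E\big[J(w)\mathbf 1\{\|U^\top\nabla\Psi(w)\|\le\epsilon\}\big]
=10^r\sum_{|B|=r}\det(U_B)^2\,\PP_B\big(\|U^\top\nabla\Psi(w)\|\le\epsilon\big).
\]
Under $\PP_B$, the $w_i$ are independent, with density $\phi\psi''/10$ for $i\in B$ and $\phi$ otherwise. The density of $\psi'(w_i)$ at the point $\psi'(t)$ is $\phi(t)/10$ in the first case and $\phi(t)/\psi''(t)$ in the second. Both are at most $1/4$. By Lemma \ref{lem:lpp}, the average of $\mathcal M$ over $\{\|v\|\le\epsilon\}$ is at most $(10\sqrt2/4)^r$. Fatou's lemma shows that $\mathcal M$ is lower semicontinuous, so
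\[
\mathcal M(0)\le(5/\sqrt2)^r .
\]

\emph{Step 2: comparison with $g$.} The point $w_y=F^{-1}(y,0)$ minimizes $\Psi$ on $Q\cap(y+E)$. Since $\psi''\ge4$, we have $\Phi(w_y+h)\le\Phi(w_y)e^{-2\|h\|^2}$ for $h\in E$. Let $g'$ be a standard Gaussian vector in $E$, independent of $g$. Then
\begin{align*}
\PP(w\in G)&\le\int_O\Phi(w_y)\int_E\mathbf 1_G(w_y+h)\,e^{-2\|h\|^2}dh\,dy\\
&\le\mathcal M(0)\,(\pi/2)^{r/2}\sup_y\PP(y+g'/2\in G)\ \le\ 5^k\sup_y\PP(y+g'/2\in G).
\end{align*}
On $E$, the density of $g'/2$ is at most $\det(\mathrm{Id}+4\Sigma)^{1/2}$ times the density of $g'/2+g$. The arithmetic-geometric mean inequality gives $\det(\mathrm{Id}+4\Sigma)\le(1+4b)^k$. Finally, conditioning on $g'$ shows that $\PP(y+g'/2+g\in G)\le\sup_{y'}\PP(y'+g\in G)$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $g:\RR^u\times[u]\to\{-1,1\}$ be Borel. With $z$ and $I$ as in Example \ref{ex:hard}, put
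\[
\mathrm{err}(a)=\PP_{z,I}\big(g(z+a,I)\ne\sign z_I\big).
\]
Let $a$ be a standard Gaussian vector in a subspace $K\subset\RR^u$ of dimension $r\ge u/2$. There is an absolute constant $C_*$ such that $\PP(\mathrm{err}(a)\le\epsilon)\le(C_*\epsilon^{1/4})^u$ for all $\epsilon>0$.
\end{lemma}

\begin{proof}
Taking $C_*\ge32^{1/4}$, we may assume that $\delta:=32\epsilon\le1$. For $y\in\RR^u$, let $y^{i,v}$ be $y$ with its $i$th coordinate replaced by $v$. Define
\[
\ell_i(y,t)=\frac12\int_{t-1}^{t+1}\mathbf 1\{g(y^{i,v},i)\ne\sign(v-t)\}\,dv .
\]
Integrating over $z_i$ first shows that $\mathrm{err}(a)=\E_z\,u^{-1}\sum_i\ell_i(z+a,a_i)$. Let
\begin{align*}
F_i(y)&=\{t\in[y_i-1,y_i+1]:\ell_i(y,t)\le8\epsilon\},\\
F(y)&=\{a\in y+[-1,1]^u: a_i\in F_i(y)\text{ for at least }3u/4\text{ indices }i\}.
\end{align*}
If $\mathrm{err}(a)\le\epsilon$, then $u^{-1}\sum_i\ell_i(z+a,a_i)\le2\epsilon$ with probability at least $1/2$ over $z$. On that event, $a\in F(z+a)$. Substituting $y=z+a$ gives
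\begin{equation}\label{eq:fub}
\PP(\mathrm{err}(a)\le\epsilon)\le2\cdot2^{-u}\int_{\RR^u}\PP(a\in F(y))\,dy .
\end{equation}

Suppose that $t,t'\in F_i(y)$ with $t<t'\le t+1$. The interval $(t,t')$ lies in both ranges of integration, and $\sign(v-t)\ne\sign(v-t')$ on it. Therefore
\[
t'-t\le2\ell_i(y,t)+2\ell_i(y,t')\le\delta .
\]
Applying this to each half of $[y_i-1,y_i+1]$, we see that two intervals of length $\delta$ cover $F_i(y)$. The whole interval $[y_i-1,y_i+1]$ is covered by at most $3/\delta$ such intervals. There are at most $2^u$ choices for the set of indices in the definition of $F(y)$. So $F(y)$ is covered by at most $4^u(3/\delta)^{u/4}$ cubes of side $\delta$.

Each cube meets $K$ inside an $r$-dimensional ball of radius $\delta\sqrt u/2\le\delta\sqrt r$. The volume of this ball is at most $(2\pi e)^{r/2}\delta^r$. On $F(y)\cap K$, the density of $a$ is at most $(2\pi)^{-r/2}\exp(-\frac12\sum_i(|y_i|-1)_+^2)$. Since $u/2\le r\le u$,
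\[
\PP(a\in F(y))\le4^u(3/\delta)^{u/4}e^{u/2}\delta^{u/2}\exp\Big(-\frac12\sum_i(|y_i|-1)_+^2\Big).
\]
The last factor integrates to $(2+\sqrt{2\pi})^u$, and the lemma follows from \eqref{eq:fub}.
\end{proof}

\begin{lemma}\label{lem:isolate}
Let $S\le T/2$. Let $U$ be a set of at most $LD/12$ hidden or output neurons, and let $\mathcal A$ be a set of $a\le S$ of their incoming coefficients. For each element of $\mathcal A$, prescribe a subinterval of $[-C_B,C_B]$ of length at least $\tau$. The prior probability that these coefficients lie in their intervals and that all other incoming coefficients of $U$ vanish is at least
\[
\Big(\frac{p\tau}{2eC_B}\Big)^ae^{-4\kappa|U|}.
\]
\end{lemma}

\begin{proof}
The active set contains $\mathcal A$ with probability $\binom Sa/\binom Ta\ge(p/e)^a$. Let $k$ be the number of other incoming coefficients of $U$, so that $a+k\le|U|(D+1)\le T/4$. Given that $\mathcal A$ is active, these $k$ coefficients are all inactive with probability
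\[
\prod_{j=0}^{k-1}\Big(1-\frac{S-a}{T-a-j}\Big)\ge(1-4p/3)^k\ge e^{-4pk}\ge e^{-4\kappa|U|}.
\]
We used $1-t\ge e^{-3t}$ on $[0,2/3]$. The active values then fall in their intervals with probability at least $(\tau/(2C_B))^a$.
\end{proof}

The two orders in the next lemma are known for VC dimensions \citep{littlestone1988,bartlett2019}. We give a proof because we need bounded weights and unit margin. The second construction uses composed sawtooth maps, as in \citet{telgarsky2016}.

\begin{lemma}\label{lem:shatter}
Under Assumption \ref{as:arch}, there is a set $\mathcal X\subset[-1,1]^d\setminus\{0\}$ with $|\mathcal X|\ge csH_s$ and the following property. Every labelling of $\mathcal X$ is realized with margin at least one by some $\theta\in\Theta$ with $\|\theta\|_0\le s$ and $f_\theta(0)\le-1$.
\end{lemma}

\begin{proof}
Put $k=\lfloor s/2\rfloor$. We give two sets and take the larger.

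For the first, let $b=\lfloor\log_2(d/k)\rfloor\ge(1-\alpha)\log_2d$. Index $k2^b$ input coordinates by the pairs $(i,B)$ with $i\in[k]$ and $B\subset[b]$. For $i\in[k]$ and $j\in[b]$, let $x_{ij}$ equal one on the coordinates $(i,B)$ with $j\in B$, and zero elsewhere. Given a labelling, let $B_i$ be the set of $j$ for which $x_{ij}$ is positive. The sum $t$ of the coordinates $(i,B_i)$, $i\in[k]$, is one on positive points and zero on negative points. One neuron per layer computes $2t-1$ with $k+L\le s$ coefficients. This set has $kb\ge cs\log d$ points.

For the second, let $q=\lfloor(s/(34L))^{1/4}\rfloor\ge2$ and $Q=q^{L-2}$. For positive integers $r$, put $\Lambda_r(t)=\mathrm{dist}(rt,2\mathbb Z)$. Then $\Lambda_q\circ\Lambda_r=\Lambda_{qr}$, and for $t\in[0,1]$,
\[
\Lambda_q(t)=q\sum_{l=0}^{q-1}\gamma_l\,\sigma(t-l/q),\qquad\gamma_0=1,\quad\gamma_l=2(-1)^l\quad(l\ge1).
\]
Let the first layer compute $t=\sigma(\sum_{i\le k}w_ix_i)$. Each of the layers $2,\dots,L-1$ holds $4q$ copies of each of the $q$ neurons $\sigma(\,\cdot-l/q)$, applied to the current value. The next hidden layer obtains $\Lambda_q$ of that value by using the weights $\gamma_l/4$. The output neuron uses the weights $\gamma_l$ and the bias $-2$. For $t\in[0,1]$, the output is $4\Lambda_Q(t)-2$. The width is $4q^2\le D$, and there are at most $k+17q^4L\le s$ nonzero coefficients.

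Let $J=1+\lfloor\log_8(Q/2)\rfloor$, and take the points $x_{ij}=2\cdot8^jQ^{-1}e_i$ for $i\in[k]$ and $0\le j<J$. Let $\beta_{ij}$ be one if $x_{ij}$ is positive and zero otherwise. Put $w_i=\frac12\sum_{j<J}\beta_{ij}8^{-j}\in[0,1]$. At $x_{ij}$ we have $t\in[0,1]$ and
\[
Qt=2\cdot8^jw_i\in2\mathbb Z+\beta_{ij}+[0,1/7].
\]
The output is thus at least $10/7$ if $\beta_{ij}=1$ and at most $-10/7$ otherwise. At the origin it is $-2$. This set has $kJ\ge\frac k2\log_8Q\ge csL\log(s/L)$ points.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $N$ be an integer and $1\le b\le N/2$. Consider at most $N$ items, some of which are called positive. Draw a sequence of independent random sets, each containing every item independently with probability $b/N$. With probability at least $1/2$, the set of positive items is the union of at most $1+4N/b$ of the first $2e^{3b}N(1+\log N)$ sets.
\end{lemma}

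\begin{proof}
Scan the sets in order. When $r\ge1$ positive items remain uncovered, put
\[
j=\min\big\{r,\ \max\big(1,\lfloor b/\log(eN/r)\rfloor\big)\big\}\le b .
\]
Accept the next set that consists of exactly $j$ uncovered positive items. Each set is accepted with probability at least
\[
\binom rj\Big(\frac bN\Big)^j\Big(1-\frac bN\Big)^N\ge\Big(\frac rN\Big)^je^{-2b}\ge\frac rN\,e^{-3b}.
\]
The last inequality holds because either $j=1$ or $j\log(N/r)\le b$. The expected number of sets scanned is thus at most $e^{3b}N\sum_{r\le N}1/r\le e^{3b}N(1+\log N)$. Markov's inequality gives the bound on the length of the scan.

At every acceptance except possibly the last, $j\ge b/(2\log(eN/r))$. Hence
\[
1\le\frac2b\sum_{i=r-j+1}^r\log(eN/i).
\]
The ranges of summation for different acceptances are disjoint, and $\sum_{i\le N}\log(eN/i)\le2N$. So at most $1+4N/b$ sets are accepted.
\end{proof}

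\end{document}
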